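\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corol}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ub}{\overline{U}}
\newcommand{\cbl}{c^{\mathrm{bl}}_\delta}
\newcommand{\cin}{c^{\mathrm{in}}_\delta}

\title[Processor Sharing Queue with selfish batch sizes]{Capacity collapse in a $M^{[X]}/G/1$ Processor Sharing Queue with selfishly chosen batch sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Requests reach a Processor Sharing server according to a Poisson process. Each one is cut into a batch of equal parallel jobs, and every job carries an overhead $\delta>0$. The owner of a request does not see the queue and chooses the batch size so as to minimize the mean sojourn time of the batch. We study the largest useful load for which there is a Nash equilibrium with finite mean sojourn time.

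Suppose first that owners only know the distribution of the request size $Y$, with $\E Y<\infty$. As $\delta\to0$, this largest load tends to an explicit constant $c$, and for every distribution
$$
0.3303\ldots=\omega+\frac1\omega-2\;\le\;c\;\le\;\frac1e=0.3678\ldots,\qquad \omega e^\omega=1 .
$$
An arbitrarily small overhead thus costs about two thirds of the capacity.

Suppose next that each owner knows the size of its request. The largest load is then at most $\omega+1/\omega-2+O(\delta/\E Y)$, and constant sizes attain this bound in the limit. If $Y$ has finite variance and $\delta\le\E Y$, it equals $\E Y/(\E Y^{1/2}\,\E Y^{3/2})^{1/2}$ up to absolute constant factors. If $\E Y^{3/2}=\infty$, no such equilibrium exists at any positive load.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The queuing model}

In a Cloud platform, a request is commonly executed as a batch of parallel jobs, and it is completed when the last of these jobs is. In order to dimension such platforms, Guillemin, Quintuna Rodriguez, Simonian and Nasri \cite{GQSN20} represent the pooled processors by one Processor Sharing (PS) server and study the sojourn time $\Omega$ of a whole batch. For geometric batches of exponential jobs, its Laplace transform and its tail are further analyzed in \cite{GSNQ20,GSNQ21}.

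The batch size is a datum in these works. In practice it is often decided by whoever submits the request. Since PS treats all jobs alike, a request cut into more jobs gets a larger share of the server, and the only deterrent is the small overhead attached to each job. The sojourn time $\Omega$ is then the cost in a game between requests. We address the resulting dimensioning problem: how much load can the server carry when every request is cut in the way that suits it best?

Requests arrive at a PS server of unit speed according to a Poisson process of rate $\lambda$. Their sizes are independent copies of a variable $Y>0$ with finite mean $m$, and we write $m_p=\E Y^p$. A request of size $y$ cut into $b\ge1$ jobs produces a batch in which each job has service time
$$
y/b+\delta ,
$$
where $\delta>0$ is the overhead per job. (Uneven cuts may be allowed, but are never chosen; see Section \ref{Sec:weight}.) A \emph{strategy} is a joint law for the size $Y$ and the batch size $B$, used independently by all requests. The \emph{useful load} and the total load are
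$$
\varrho_0=\lambda m,\qquad \varrho=\varrho_0+\beta,\qquad\text{where }\ \beta=\lambda\delta\,\E B .
$$
A strategy is \emph{admissible} if $\varrho<1$ and $\E\Omega<\infty$ in the stationary regime.

All requests join the queue, without observing its state. Let $T(w,y)$ be the mean sojourn time of a tagged request of size $y$ cut into $w/\delta$ jobs, where $w\in\delta\mathbb N=\{\delta,2\delta,\ldots\}$. An admissible strategy is

$\bullet$ a \emph{blind equilibrium} if $B$ is independent of $Y$ and $\delta B$ almost surely minimizes $w\mapsto\E\,T(w,Y)$ over $\delta\mathbb N$;

$\bullet$ an \emph{informed equilibrium} if $\delta B$ almost surely minimizes $w\mapsto T(w,Y)$ over $\delta\mathbb N$.

\noindent
Both definitions allow mixed strategies. The law of $Y$ being fixed, the \emph{capacities} $\cbl$ and $\cin$ are the suprema of the loads $\varrho_0$ for which a blind, respectively informed, equilibrium exists (with $\sup\emptyset=0$). For comparison, the strategy $B\equiv1$ is admissible whenever $\varrho_0<m/(m+\delta)$, and this bound tends to $1$ as $\delta\to0$.

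The closest earlier work concerns the purchase of relative priorities. Haviv and van der Wal \cite{HW97} find the equilibrium price in a memoryless queue whose server is shared in proportion to payments. Wu, Bui and Johari \cite{WBJ11} treat several cost classes with a common exponential service law, by means of a heavy traffic approximation. Priority is there paid in money, so that the load does not depend on the strategies. Here it is paid in work, which creates the congestion that makes priority valuable. Splitting as a manipulation is studied by Moulin \cite{Mou07} for a static set of jobs, and by Zhang, Towsley and Gong \cite{ZTG05} for a fixed set of users opening parallel TCP connections. The idea that competition for a proportional share wastes part of the prize goes back to Tullock \cite{Tul80}. We know of no earlier determination of the capacity of a queue under selfish splitting.

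\subsection{Contribution of the paper}

Let $\omega=0.5671\ldots$ solve $\omega e^\omega=1$, and set
\begin{equation}
c^*=\max_{0\le\varrho\le1}(1-\varrho)(e^\varrho-1)=\omega+\frac1\omega-2=0.3303\ldots,
\label{cstar}
\end{equation}
the maximum being reached at $\varrho=\omega$.

\textbf{A)} We first express $T(w,y)$, for any strategy, through a single renewal function (Section \ref{Sec:mean}).

\textbf{B)} For blind owners (Section \ref{Sec:blind}), we prove that $\cbl$ converges as $\delta\to0$ to a constant $c$. It is the supremum of the loads $\lambda m$ for which
$$
w\ge\E\min(Y+w,V)
$$
holds for some $w>0$ with $\lambda(m+w)<1$. Here $V$, independent of $Y$, is the waiting time in the $M/G/1$ FIFO queue with service time $Y+w$. This constant hardly depends on the law of $Y$, since
$$
c^*\le c\le 1/e ,
$$
with $c=c^*$ exactly when $Y$ is constant. If each job is also charged a fee worth $\kappa\delta$ units of delay, the lost capacity is equivalent to $2/\sqrt\kappa$ for large $\kappa$.

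\textbf{C)} For informed owners (Section \ref{Sec:inf}), we prove that
$$
\cin\le c^*+K\delta/m
$$
with an absolute constant $K$. The worst case for blind owners is therefore the best case for informed ones. For every non-constant $Y$ and small $\delta$, knowledge of the sizes strictly reduces the capacity.

\textbf{D)} The informed capacity is governed by the moment of order $3/2$. With $\eta=m/\sqrt{m_{1/2}\,m_{3/2}}$, we show that
$$
10^{-6}\,\eta\le\cin\le8\,\eta .
$$
The upper bound always holds; the lower bound assumes $m_2<\infty$ and $\delta\le m$. If $m_{3/2}=\infty$, there is no informed equilibrium, whatever the load, the overhead and the fee per job.

The reason why a small overhead does not help is a scaling property. Halving $\delta$ and doubling all batch sizes leaves the sojourn times unchanged, so that $\delta$ only fixes the mesh of the set of possible choices. We do not treat owners with partial knowledge of their size. We also leave open the existence of informed equilibria when $m_{3/2}<\infty=m_2$.

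\section{The mean sojourn time of a batch}
\label{Sec:mean}

In this section, $\lambda$ and a strategy with $\varrho<1$ are fixed. We set
$$
W=\delta B,\qquad X=Y/W,\qquad S=1+X,
$$
and call $W$ the \emph{weight} and $S$ the \emph{span} of the batch. Each of its jobs requires $\delta S$ units of service, and the whole batch requires $WS=Y+W$.

\subsection{A renewal formula}

The function
$$
f(s)=\lambda\,\E(W;\,S>s),\qquad s\ge0,
$$
is non-increasing, equals $\beta$ on $[0,1]$ and has integral $\varrho$. For $s\ge0$, define
$$
u=\sum_{n\ge1}f^{*n},\quad U(s)=1+\int_0^su,\quad D(s)=\int_0^sU,\quad F(s)=\int_0^sf,
$$
and let $U(s)=0$ for $s<0$. Set $U_\infty=U(+\infty)=1/(1-\varrho)$ and $\Ub=U_\infty-U$. Both $u$ and $\Ub$ are positive. On $\mathbb R^+$ we have $u=f+f*u$ and $U=1+f*U$. Hence $fU\le u\le\beta U$ and $U\le1+FU$, which give
\begin{equation}
e^{F(s)}\le U(s)\le\min\Bigl(e^{\beta s},\frac1{1-F(s)}\Bigr),\qquad s\ge0 .
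\label{boundsU}
\end{equation}
For $t>0$ and $\tau\ge0$, let
$$
h_t(s)=U(s)-U(s-t),\qquad \Gamma_t(\tau)=\int_0^\infty h_t(s)\,h_t(s+\tau)\dd s .
$$
The function $h_t$ increases with $t$, satisfies $\mathbf 1_{[0,t)}\le h_t\le U_\infty$ and has integral $tU_\infty$. Therefore $\Gamma_t(\tau)$ is jointly continuous, non-decreasing in $t$, and
\begin{equation}
(t-\tau)^+\le\Gamma_t(\tau)\le t\,U_\infty^2 .
\label{boundsG}
\end{equation}

\begin{prop}
\label{P:mean}
With $t=1+y/w$, the mean sojourn time is
\begin{equation}
T(w,y)=\int_0^ta(\tau)\dd\tau+wD(t),\qquad\text{where }\ a(\tau)=\lambda\,\E\bigl[W^2\,\Gamma_S(\tau)\bigr].
\label{T}
\end{equation}
Moreover,
\begin{equation}
\lambda\,\E\bigl[W\,\Gamma_S(\tau)\bigr]=\Ub(\tau),\qquad\tau\ge0 .
\label{key}
\end{equation}
\end{prop}

The proof is given in Appendix \ref{App:mean}. It uses the branching representation of PS queues due to Yashkov \cite{Yas83} and Grishechkin \cite{Gri92}, and a covariance computation of the kind known for self-exciting processes \cite{Haw71}. Mean sojourn times with batches or weights are classically described by integral equations \cite{KMR71,FMI80,AAB05}. The advantage of the form (\ref{T})--(\ref{key}) is that it exhibits $a(\tau)/\Ub(\tau)$ as an average of the weights of the other requests. All our results rest on this observation.

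Let $M=\lambda\E(W^2S)$. By (\ref{boundsG}) and (\ref{key}),
\begin{equation}
\max\Bigl(\delta\,\Ub(\tau),\ \lambda\E\bigl[W^2(S-\tau)^+\bigr]\Bigr)\le a(\tau)\le U_\infty^2M .
\label{boundsa}
\end{equation}
If $M=\infty$, then $a=\infty$ on $[0,1/2]$ and $T\equiv\infty$. A strategy with $\varrho<1$ is thus admissible if and only if $M<\infty$, and $a$ is then continuous and positive.

The functions above make sense for laws of $(Y,W)$ with real weights $W>0$, and (\ref{T}) defines $T(w,y)$ for all real $w>0$. They depend continuously on the data (see Appendix \ref{App:cont}).

\begin{lemma}
\label{L:cont}
Let $\lambda_n\to\lambda>0$ and $(Y_n,W_n)\to(Y,W)$ in law on $(0,\infty)^2$. Assume that $W_nS_n$ and $W_n^2S_n$ are uniformly integrable and that the limit load satisfies $\varrho<1$. Then $U_n\to U$ uniformly and $T_n\to T$ locally uniformly.
\end{lemma}

\subsection{Dependence on the weight}
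\label{Sec:weight}

Assume that the strategy is admissible, and define for $t\ge1$
\begin{align}
\chi(t)&=D(t)-(t-1)U_\infty=U_\infty-\int_0^t\Ub(s)\dd s,
\label{chi}\\
\varphi(t)&=\chi(t)+(t-1)\Ub(t)=D(1)-\int_1^t(s-1)\,u(s)\dd s .
\label{phi}
\end{align}
Both functions are strictly decreasing, and $\chi$ is convex. By (\ref{boundsU}), $1\le D(1)<2$. With $t=1+y/w$, formula (\ref{T}) gives
\begin{equation}
T(w,y)=\int_0^ta+w\chi(t)+yU_\infty,\qquad
\frac{\partial}{\partial w}\bigl[w\chi(t)\bigr]=\varphi(t)<2,
\label{T2}
\end{equation}
and therefore
\begin{equation}
\frac{\partial T}{\partial w}(w,y)=\varphi(t)-\frac{y\,a(t)}{w^2}.
\label{dT}
\end{equation}

Let us check that nothing is lost by considering equal jobs only. Suppose that the tagged request uses $b$ jobs with service times $\delta t_1,\ldots,\delta t_b$. The $t_i$ have mean $t=1+y/(b\delta)$; let $\hat t$ be their maximum. By part A of Appendix \ref{App:mean} and the convexity of $D$, the mean sojourn time is
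$$
\int_0^{\hat t}a+\delta\sum_i\int_0^{\hat t}h_{t_i}\ \ge\ \int_0^{\hat t}a+\delta\sum_iD(t_i)\ \ge\ \int_0^ta+b\delta D(t).
$$
The last inequality is strict unless all $t_i$ are equal. The argument is the same if the other requests are cut unevenly, $f(s)/(\lambda\delta)$ being the mean number of jobs longer than $\delta s$ in a batch. Allowing uneven cuts thus leaves the set of equilibria unchanged.

\section{Requests of unknown size}
\label{Sec:blind}

In this section, $W$ is independent of $Y$. We allow for a fee of $\kappa\delta$ per job, with $\kappa\ge0$, so that owners minimize
$$
\mathcal T(w)=\E\,T(w,Y)+\kappa w .
$$
The corresponding capacity is denoted by $\cbl(\kappa)$, so that $\cbl=\cbl(0)$.

\subsection{Structure of the equilibria}

Given an admissible strategy, let $w_-$ and $w_+\le\infty$ be the extreme points of the support of $W$, and set
$$
H(w)=\kappa+\E\,\chi(1+Y/w),\qquad J=\int_0^\infty U(s)f(s)\dd s .
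$$
The function $H$ is continuous and strictly increasing. We write $H_v$ for the function $H$ associated with the pure strategy $W\equiv v$. Since $J=\lambda\E[WD(S)]$, relations (\ref{chi}) and (\ref{boundsU}) give
\begin{equation}
\lambda\,\E[WH(W)]=J+\kappa\beta-\frac{\varrho_0}{1-\varrho},\qquad
e^\varrho-1\le J\le\log\frac1{1-\varrho}.
\label{J}
\end{equation}

\begin{lemma}
\label{L:comp}
For all $0<w<w'$, there is a finite $\bar w\in[w_-,w_+]$ such that
\begin{equation}
\mathcal T(w')-\mathcal T(w)=(w'-\bar w)H(w')-(w-\bar w)H(w).
\label{comp}
\end{equation}
\end{lemma}

\begin{proof}
By Proposition \ref{P:mean}, $w_-\Ub\le a\le w_+\Ub$. Hence, for some $\bar w\in[w_-,w_+]$,
$$
\E\int_{1+Y/w'}^{1+Y/w}a=\bar w\;\E\int_{1+Y/w'}^{1+Y/w}\Ub=\bar w\,\bigl(H(w')-H(w)\bigr).
$$
By (\ref{T2}), $\mathcal T(w')-\mathcal T(w)$ equals $w'H(w')-wH(w)$ minus this quantity.
\end{proof}

\begin{prop}
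\label{P:blind}
\textbf{A)} In a blind equilibrium, $w_+-w_-\le2\delta$ and $H(w_-+\delta)\ge0$. If $w_+>\delta$, then also $H(w_+-\delta)\le0$. Furthermore,
\begin{equation}
\varrho_0\le(1-\varrho)\Bigl[\log\frac1{1-\varrho}+\kappa\beta+(2+\kappa)\lambda\delta\Bigr].
\label{star}
\end{equation}

\textbf{B)} If some $v\in\delta\mathbb N$ satisfies $\lambda(m+v)<1$ and $H_v(v+\delta)\ge0$, then a blind equilibrium exists.
\end{prop}

\begin{proof}
\textbf{A)} As $\mathcal T(w)\ge w$, we have $w_+<\infty$. By (\ref{comp}) and the monotonicity of $H$,
$$
0\le\mathcal T(w_-+\delta)-\mathcal T(w_-)\le\delta H(w_-+\delta)
$$
and, if $w_+>\delta$,
$$
0\ge\mathcal T(w_+)-\mathcal T(w_+-\delta)\ge\delta H(w_+-\delta).
$$
As $H$ is strictly increasing, $w_+-\delta\le w_-+\delta$. Next, $H(W+\delta)\ge0$ almost surely, and by (\ref{T2}) the slope of $w\mapsto wH(w)$ is at most $2+\kappa$. Thus $WH(W)\ge-(2+\kappa)\delta$, and (\ref{star}) follows from (\ref{J}).

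\textbf{B)} Take the smallest such $v$. Under the pure strategy $v$, (\ref{comp}) reads
\begin{equation}
\mathcal T(w)-\mathcal T(v)=(w-v)H_v(w),\qquad w>0 .
\label{pure}
\end{equation}
This strategy is therefore an equilibrium if $v=\delta$ or $H_v(v-\delta)\le0$.

In the remaining case, consider $\mathcal T(v)-\mathcal T(v-\delta)$. By (\ref{pure}), it is positive under the pure strategy $v$. Under the pure strategy $v-\delta$ it equals $\delta H_{v-\delta}(v)$, which is negative by the minimality of $v$. By Lemma \ref{L:cont}, it vanishes under some mixture of the two.

For this mixture, (\ref{comp}) shows that a convex combination of $H(v-\delta)$ and $H(v)$ is zero, so that $H(v-\delta)\le0\le H(v)$. Using (\ref{comp}) again, with $\bar w\in[v-\delta,v]$, we get $\mathcal T(w)\ge\mathcal T(v)$ for $w>v$ and $\mathcal T(w)\ge\mathcal T(v-\delta)$ for $w<v-\delta$. The mixture is an equilibrium.
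\end{proof}

For $\kappa=0$, inequality (\ref{star}) gives
\begin{equation}
\cbl\le\frac1e+\frac{2\delta}m\qquad\text{for every }\delta>0 .
\label{oneovere}
\end{equation}
Its proof only used the inequality $\mathcal T(w_-+\delta)\ge\mathcal T(w_-)$. Above the load (\ref{oneovere}), under any admissible blind strategy, the owners with the fewest jobs therefore strictly gain by adding one more.

\subsection{Determination of the capacity}

For $w>0$ with $\varrho=\lambda(m+w)<1$, let $V$ be the stationary waiting time in the $M/G/1$ FIFO queue with arrival rate $\lambda$ and service time distributed as $Y+w$. Taking $V$ independent of $Y$, consider the condition
\begin{equation}
\bigl(1+\kappa(1-\varrho)\bigr)\,w\ \ge\ \E\min(Y+w,V).
\label{cond}
\end{equation}
Let $c(\kappa)$ be the supremum of the loads $\lambda m$ for which (\ref{cond}) holds for some such $w$, and let $c=c(0)$.

Under the pure strategy $W\equiv w$, the Pollaczek--Khinchine formula states that $\PP(V\le ws)=(1-\varrho)U(s)$. Hence $(1-\varrho)\chi(t)=1-\E\min(t,V/w)$, and the difference between the two sides of (\ref{cond}) is $(1-\varrho)wH_w(w)$. In view of (\ref{J}),
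\begin{equation}
(\ref{cond})\iff H_w(w)\ge0\iff\varrho_0\le(1-\varrho)(J+\kappa\beta),
\label{equiv}
\end{equation}
and the same equivalences hold for strict inequalities.

\begin{theorem}
\label{T:blind}
Let $Y$ have finite mean and let $\kappa\ge0$. Then
$$
\lim_{\delta\to0}\cbl(\kappa)=c(\kappa).
$$
For each $\varrho_0\in(0,c(\kappa))$, a blind equilibrium exists for all small enough $\delta$. As $\delta\to0$, every limit point of the equilibrium overhead $\delta B$ per request is a constant $w>0$ for which (\ref{cond}) is an equality.
\end{theorem}

\begin{proof}
Let $\lambda m<c(\kappa)$. Then (\ref{cond}) holds for some $w$ and some arrival rate larger than $\lambda$. The variable $V$ is a geometric sum with parameter $\varrho$, and the law of its terms does not depend on the arrival rate. Lowering the rate to $\lambda$ therefore makes (\ref{cond}) strict, that is, $H_w(w)>0$. By Lemma \ref{L:cont}, $H_v(v)>0$ for all $v$ near $w$. For small $\delta$ one such $v$ lies in $\delta\mathbb N$, and Proposition \ref{P:blind}.B applies.

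Conversely, consider equilibria with $\delta_n\to0$ and $\lambda_n\to\lambda>0$. By (\ref{star}), $\varrho_n$ stays away from $1$. Also $\beta_n$ stays away from $0$. Otherwise (\ref{star}) would give $\varrho_0\le-(1-\varrho_0)\log(1-\varrho_0)$ in the limit, which is false on $(0,1)$.

The support of $W_n$ has diameter at most $2\delta_n$. Along a subsequence, $W_n$ thus converges uniformly to a constant $w>0$ with $\lambda(m+w)<1$. By Lemma \ref{L:cont} and (\ref{chi}), the corresponding functions $H$ converge to $H_w$ locally uniformly. The two sign conditions of Proposition \ref{P:blind}.A then give $H_w(w)=0$. Hence (\ref{cond}) is an equality, and $\lambda m\le c(\kappa)$.
\end{proof}

\begin{corol}
\label{C:blind}
\textbf{A)} For every law of $Y$ with finite mean, $c^*\le c\le1/e$. Moreover, $c=c^*$ if and only if $Y$ is constant.

\textbf{B)} As $\kappa\to\infty$, $1-c(\kappa)\sim2/\sqrt\kappa$, uniformly in the law of $Y$.
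\end{corol}

\begin{proof}
Every pair $0<\varrho_0<\varrho<1$ corresponds to a pair $(\lambda,w)$.

\textbf{A)} By (\ref{J}) and (\ref{equiv}), $c\le\max_\varrho\,(1-\varrho)\log\frac1{1-\varrho}=1/e$, and (\ref{cond}) holds at $(\varrho_0,\varrho)=(c^*,\omega)$.

If $Y$ is constant, then $F(s)=\beta s$ on the support of $f$. By (\ref{boundsU}), $J=e^\varrho-1$, and so $c=c^*$.

If $Y$ is not constant, then $0<f<\beta$ on some open interval. On this interval,
$$
u(s)-f(s)U(s)=\int_0^s\bigl(f(s-z)-f(s)\bigr)u(z)\dd z>0,
$$
so that $U>e^F$ there and $J>e^\varrho-1$. Condition (\ref{cond}) is then strict at $(c^*,\omega)$, and it persists for a slightly larger $\lambda$.

\textbf{B)} With $\varepsilon=1-\varrho$, the last inequality in (\ref{equiv}) reads
$$
1-\varrho_0\ge\frac{1+\kappa\varepsilon^2-\varepsilon J}{1+\kappa\varepsilon},\qquad\text{where }\ 0\le J\le\log\frac1\varepsilon .
$$
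For $\kappa>4$ it holds with $\varepsilon=1/\sqrt\kappa$ and $1-\varrho_0=2/\sqrt\kappa$. For the converse, since $1-\varrho_0>\varepsilon$, we may assume $\varepsilon\le2/\sqrt\kappa$. Then $\varepsilon J=o(1)$ uniformly, while the minimum over $\varepsilon$ of $(1+\kappa\varepsilon^2)/(1+\kappa\varepsilon)$ is $2(\sqrt{1+\kappa}-1)/\kappa\sim2/\sqrt\kappa$.
\end{proof}

For constant sizes and $\kappa=0$, the limiting equilibria satisfy $\varrho_0=(1-\varrho)(e^\varrho-1)$. They disappear at $\varrho=\omega$, when the server is still idle $43\%$ of the time.

\section{Requests of known size}
\label{Sec:inf}

The weight may now depend on the size, and equilibria are no longer close to a single weight. Unless otherwise stated, there is no fee.

\subsection{Best responses}

\begin{lemma}
\label{L:BR}
Fix an admissible strategy. Let $w$ minimize $T(\cdot,y)$ over $\delta\mathbb N$, and let $x=y/w$.

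\textbf{A)} If $a\ge a_0>0$ on $[1,1+\xi_0]$, where $\xi_0>0$, then $\min(x,\xi_0)^2\le12\,y/a_0$.

\textbf{B)} If $\varphi(1+2x)\ge1/2$, then $w\le\delta+\sqrt{2y\sup a}$.
\end{lemma}

\begin{proof}
\textbf{A)} Let $\xi=\min(x,\xi_0)$, and let $\hat w$ be the least multiple of $\delta$ with $\hat w\ge2y/\xi$. As $\delta\le w\le y/\xi$, we have $w<\hat w\le3y/\xi$. By (\ref{T2}),
$$
0\le T(\hat w,y)-T(w,y)\le2\hat w-\int_{1+\xi/2}^{1+\xi}a\le\frac{6y}\xi-\frac{a_0\xi}2 .
$$

\textbf{B)} We may assume $w\ge2\delta$. By the mean value theorem, $\partial T/\partial w\le0$ at some $\tilde w\in(w-\delta,w)$. Since $y/\tilde w\le2x$, (\ref{dT}) gives $\tilde w^2/2\le y\sup a$.
\end{proof}

\begin{lemma}
\label{L:N}
In an informed equilibrium, $N:=\lambda\E(WX^2)\le16$. With a fee $\kappa\delta$ per job, $N\le8(2+\kappa)$.
\end{lemma}

\begin{proof}
For a best response $w$, we have $\partial T/\partial w+\kappa\ge0$ at some point of $(w,w+\delta)$, and $w+\delta\le2w$. By (\ref{dT}), $\varphi(1+X/2)\ge-\kappa$ almost surely. Let $x_m\le\infty$ be the essential supremum of $X$. Then (\ref{phi}) gives $\int_0^{x_m/2}z\,u(1+z)\dd z\le2+\kappa$. Since $f(1+2z)\le f(1+z)\le u(1+z)$,
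\[
N=2\int_0^{x_m}zf(1+z)\dd z=8\int_0^{x_m/2}zf(1+2z)\dd z\le8(2+\kappa).\qedhere
\]
\end{proof}

\subsection{The sharp upper bound}

\begin{theorem}
\label{T:sharp}
There is an absolute constant $K$ such that, for every law of $Y$ with finite mean and every $\delta>0$,
$$
\cin\le c^*+K\,\delta/m .
$$
If $Y$ is constant, then $\cin\to c^*$ as $\delta\to0$.
\end{theorem}

\begin{proof}
For constant $Y$ the two games coincide, so the second claim follows from Section \ref{Sec:blind}. For the first, consider an informed equilibrium and set $\bar x=\varrho_0/\beta$. If $0\le x\le\bar x$ and $\chi(1+x)\ge0$, then (\ref{chi}) and (\ref{boundsU}) give
\begin{equation}
\beta x\le(1-\varrho)\,\beta D(1+\bar x)\le(1-\varrho)(e^\varrho-1)\le c^*,
\label{bx}
\end{equation}
because $\beta(1+\bar x)=\varrho$. If $\chi(1+\bar x)\ge0$, this shows that $\varrho_0\le c^*$. We may thus assume that $\chi(1+x^*)=0$ for some $x^*\in(0,\bar x)$, and also that $\varrho_0\ge1/4$.

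\textbf{A)} \emph{Batches with a long span have a large weight.} Let
$$
r=\inf_{\tau\ge1}\frac{a(\tau)}{\Ub(\tau)},
$$
so that $\delta\le r<\infty$. For $t\ge1$, the convex function $\chi$ lies above its tangent at $t$. Evaluating at $1+x^*$ gives $0\ge\chi(t)-(1+x^*-t)\Ub(t)$, that is, $\varphi(t)\le x^*\,\Ub(t)$. By (\ref{dT}),
$$
\frac{\partial T}{\partial w}(w,y)\le\Ub(t)\Bigl(x^*-\frac{ry}{w^2}\Bigr).
$$
Hence $T(\cdot,y)$ is strictly decreasing on $(0,\sqrt{ry/x^*}\,]$, and $(W+\delta)^2\ge rY/x^*$ almost surely. Dividing by $W\ge\delta$, we obtain
\begin{equation}
W+3\delta\ge rX/x^* .
\label{WX}
\end{equation}

\textbf{B)} \emph{Closing the inequality.} Under the probability measure with density $\lambda W/\beta$, the variable $X$ has mean $\bar x$, and $\Gamma_S(\tau)$ is a non-decreasing function of $X$. Chebyshev's association inequality and (\ref{key}) give $\lambda\E[WX\,\Gamma_S(\tau)]\ge\bar x\,\Ub(\tau)$. Inserting (\ref{WX}) into the definition of $a$, we get
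$$
a(\tau)\ge\Bigl(\frac{r\bar x}{x^*}-3\delta\Bigr)\Ub(\tau),\qquad\tau\ge1 .
$$
By the definition of $r$, this forces $\bar x/x^*\le1+3\delta/r$. Applying (\ref{bx}) to $x=x^*$, we conclude that
\begin{equation}
\varrho_0=\beta\bar x\le\Bigl(1+\frac{3\delta}r\Bigr)(1-\varrho)(e^\varrho-1).
\label{almost}
\end{equation}

\textbf{C)} \emph{A lower bound for $r$.} Since $r\ge\delta$ and $\varrho_0\ge1/4$, (\ref{almost}) gives $U_\infty\le32$. By the Cauchy--Schwarz inequality and Lemma \ref{L:N}, $\varrho_0^2\le\beta N\le16\beta$. Hence $\beta\ge1/256$ and $x^*<\bar x\le256$. Set $s_0=1+8x^*$.

The renewal equation reads $\Ub(\tau)=\int_0^\infty\Ub(\tau-s)f(s)\dd s$ for $\tau\ge0$. It follows that $\Ub(\tau)\ge(\beta/2)\,\Ub(\tau-1/2)$, an inequality which is trivial for $\tau<0$. Therefore
$$
\Gamma_{s_0}(\tau)\le U_\infty\int_\tau^\infty h_{s_0}=U_\infty\int_{\tau-s_0}^\tau\Ub\le U_\infty\,s_0\Bigl(\frac2\beta\Bigr)^{2s_0+1}\Ub(\tau)\le K_0\,\Ub(\tau)
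$$
with an absolute constant $K_0$. By (\ref{WX}) we have $4W\ge rX/x^*$, so that $W\le2r$ implies $S\le s_0$. Using (\ref{key}) again,
$$
a(\tau)\ge2r\,\lambda\E\bigl[W\Gamma_S(\tau);\,W>2r\bigr]\ge2r\,(1-2\lambda rK_0)\,\Ub(\tau).
$$
The definition of $r$ now gives $\lambda r\ge1/(4K_0)$. Thus $\delta/r\le4K_0\lambda\delta\le4K_0\delta/m$, and (\ref{almost}) completes the proof.
\end{proof}

\subsection{The moment of order $3/2$}

Recall that $\eta=m/\sqrt{m_{1/2}\,m_{3/2}}$. By the Cauchy--Schwarz inequality, $0\le\eta\le1$.

\begin{theorem}
\label{T:moment}
\textbf{A)} For every $\delta>0$, we have $\cin\le8\eta$. If $m_{3/2}=\infty$, there is no informed equilibrium at any positive load, even with a fee per job.

\textbf{B)} If $m_2<\infty$ and $\delta\le m$, an informed equilibrium exists whenever $0<\varrho_0\le10^{-6}\eta$.
\end{theorem}

\begin{proof}
Part B is proved in Appendix \ref{App:exist}. For part A, consider an informed equilibrium and set $\zeta=\lambda m_{3/2}$. Since $Y^{3/2}=(WX^2)^{1/2}(W^2X)^{1/2}$, we have $\zeta\le\sqrt{NM}$. This is finite, with or without a fee, which proves the second claim.

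Assume now that there is no fee, and let $1\le\tau\le3/2$. If $X\ge1$, then $\Gamma_S(\tau)\ge X/2$ by (\ref{boundsG}). The Cauchy--Schwarz inequality gives
$$
\lambda\E\bigl(Y^{3/2};\,X\ge1\bigr)\le\sqrt{2Na(\tau)}\le\sqrt{32\,a(\tau)} .
$$
Next, $h_1(s)\ge\int_{s-1}^1f=\beta(2-s)$ on $[1,2]$, so that $\Gamma_S(\tau)\ge\Gamma_1(\tau)\ge\int_\tau^2h_1\ge\beta/8$. Hence
$$
\lambda\E\bigl(Y^{3/2};\,X<1\bigr)\le\lambda\E W^{3/2}\le\sqrt{\beta\,\lambda\E W^2}\le\sqrt{8\,a(\tau)} .
$$
Adding the two bounds shows that $a\ge a_0:=\zeta^2/72$ on $[1,3/2]$.

By Lemma \ref{L:BR}.A with $\xi_0=1/2$, almost every request satisfies $Ya_0\le12W^2$ or $a_0\le48Y$. In both cases $Ya_0\le48(Y+W)^2$, and so $\zeta\sqrt Y\le64\,(Y+W)$. Taking expectations, we obtain $(\varrho_0/\eta)^2=\lambda m_{1/2}\,\zeta\le64\varrho<64$.
\end{proof}

The constants $8$ and $10^{-6}$ have not been optimized. For lognormal sizes with logarithmic variance $\sigma^2$, we have $\eta=e^{-\sigma^2/8}$. For Pareto sizes with index $\alpha>1$, truncated at level $\ell$, and for $\delta\le m$, the capacity $\cin$ stays away from $0$ as $\ell\to\infty$ if and only if $\alpha>3/2$. In all these examples, blind owners retain a limiting capacity of at least $c^*$.

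\section{Appendix}

\subsection{Proof of Proposition \ref{P:mean}}
\label{App:mean}

\textbf{A)} Let $Z$ be the total weight in the queue, that is, $\delta$ times the number of jobs. Each job is served at rate $\delta/Z$. During a busy period, introduce a clock $s$ running at speed $1/Z$. On this clock, a job with service time $\delta t$ stays exactly $t$ units, and requests arrive with intensity $\lambda Z(s)$. Real time is recovered as $\int Z(s)\dd s$.

Declare each new batch to be the child of a batch present, chosen in proportion to the weights. Then $Z$ is the total weight of a branching population. An individual with weight $w$ and span $t$ lives for a time $t$. During its life it gives birth, at rate $\lambda w$, to children with independent marks distributed as $(W,S)$.

The mean weight of a child at age $s$ is $f(s)/\lambda$. By induction, generation $j$ of the family of an individual $(w,t)$ has mean weight $w\,(\mathbf 1_{[0,t)}*f^{*j})(s)$ at time $s$. The whole family therefore has mean weight $wh_t(s)$, which equals $wU(s)$ for $s<t$.

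The sojourn time of the tagged batch is $\int_0^tZ(s)\dd s$. Its mean is thus $\int_0^ta+wD(t)$, where $a(\tau)$ is the mean weight at time $\tau$ of the batches found upon arrival and of their descendants.

\textbf{B)} We now compute $a$. A Poisson arrival finds the queue in its stationary state. The queue regenerates at the start of each busy period, and a cycle has mean length $1/(\lambda(1-\varrho))$. Let $Z$ now start from a single individual with a random mark. The element of real time is $Z(s)\dd s$, so the cycle formula and the Markov property give
$$
a(\tau)=\lambda(1-\varrho)\,G(\tau),\qquad G(\tau)=\E\int_0^\infty Z(s)Z(s+\tau)\dd s .
$$
Let $Z_n$, $G_n$, $h_t^{(n)}$ and $\Gamma_t^{(n)}$ be obtained by keeping generations $0,\ldots,n$ only. Given the mark $(W,S)$ of the ancestor, $Z_n$ is the sum of $W\mathbf 1_{[0,S)}$ and of independent copies of $Z_{n-1}$, shifted by the points of a Poisson process of rate $\lambda W$ on $[0,S)$. Its conditional mean is $Wh_S^{(n)}$. By Campbell's formula, the conditional covariance of $Z_n(s)$ and $Z_n(s+\tau)$ is
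$$
\lambda W\int_0^S\E\bigl[Z_{n-1}(s-z)\,Z_{n-1}(s+\tau-z)\bigr]\dd z,
$$
with $Z_{n-1}=0$ at negative times. Integrating over $s$ and averaging over the mark, we get
$$
G_n(\tau)=\E\bigl[W^2\,\Gamma_S^{(n)}(\tau)\bigr]+\varrho\,G_{n-1}(\tau),\qquad G_{-1}=0 .
$$
Thus $G_n=\sum_{j\le n}\varrho^j\,\E[W^2\Gamma_S^{(n-j)}]$. By monotone convergence, $G=\E[W^2\Gamma_S]/(1-\varrho)$, whether this is finite or not. This proves (\ref{T}).

\textbf{C)} Consider the ordinary $M/G/1$ PS queue with arrival rate $\beta$ and service law $\lambda\E(W;\,S\in\cdot\,)/\beta$. Parts A and B apply to it, with all weights equal to $1$ and with the same function $f$. A tagged job of length $t>0$ thus has mean sojourn time
$$
\int_0^t\lambda\E\bigl[W\Gamma_S(\tau)\bigr]\dd\tau+D(t).
$$
In an $M/G/1$ PS queue with load $\varrho<1$, this mean is known to be $t/(1-\varrho)$ (\cite{Kle76}, Section 4.4). Differentiating with respect to $t$ gives (\ref{key}). $\blacksquare$

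\subsection{Proof of Lemma \ref{L:cont}}
\label{App:cont}

The uniform integrability of $W_nS_n$ gives $\varrho_n\to\varrho$ and $f_n\to f$ almost everywhere. By Scheff\'e's lemma, $f_n\to f$ in $L^1$. As $\varrho<1$, it follows that $\varepsilon_n=\|u_n-u\|_1\to0$, and $|U_n-U|\le\varepsilon_n$.

Since $h_t=\mathbf 1_{[0,t)}+\mathbf 1_{[0,t)}*u$, replacing $u$ by $u_n$ changes $h_t$ by at most $t\varepsilon_n$ in $L^1$. It therefore changes $\Gamma_t(\tau)$ by $O(t\varepsilon_n)$, uniformly in $t$ and $\tau$. By the continuity of $\Gamma$, bound (\ref{boundsG}) and the uniform integrability of $W_n^2S_n$, we obtain $a_n\to a$ pointwise and boundedly. The claim follows from (\ref{T}). $\blacksquare$

\subsection{Proof of Theorem \ref{T:moment}.B}
\label{App:exist}

We look for a fixed point among joint laws of size and weight, as in \cite{Mas84}. The arrival rate is first reduced so as to keep $M$ below a prescribed level. We then show that no reduction takes place at a fixed point.

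Let $\varepsilon=\varrho_0/\eta\le10^{-6}$ and $\zeta=\lambda m_{3/2}$, and set
$$
M_1=10^8(\delta+\zeta^2),\qquad g(y)=\delta+y+2\sqrt{yM_1}.
$$
Let $\mathcal S$ be the set of strategies with $W\le g(Y)$ almost surely. It is non-empty, convex and compact for weak convergence. Since $m_2<\infty$, the variables $WS$ and $W^2S$ are uniformly integrable over $\mathcal S$.

Each of $\varrho_0$, $\lambda\delta$ and $\lambda m_{1/2}\sqrt\delta$ is at most $\varepsilon$, and $\lambda m_{1/2}\zeta=\varepsilon^2$. On $\mathcal S$, and for any arrival rate not exceeding $\lambda$, we thus have
$$
\varrho\le3\varepsilon+2\cdot10^4(\varepsilon+\varepsilon^2)\le1/40 .
$$
In particular $U_\infty^2\le2$, so that $a\le2M$, and
\begin{equation}
\varphi(t)\ge1-(t-1)/39\ge1/2,\qquad1\le t\le20 .
\label{phi20}
\end{equation}

\textbf{A)} For $\sigma\in\mathcal S$, let $\lambda_\sigma=\min\bigl(\lambda,\,M_1/\E_\sigma(W^2S)\bigr)$. Let $T_\sigma$ be the function (\ref{T}) for strategy $\sigma$ and arrival rate $\lambda_\sigma$; in this queue, $M\le M_1$. Let $\mathcal B(\sigma)$ be the set of strategies under which $W$ almost surely minimizes $T_\sigma(\cdot,Y)$ over $\delta\mathbb N$. This set is convex. It is non-empty, since $T_\sigma(w,y)\ge w$ and one can select the least minimizer.

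A minimizer $w$ satisfies either $w<y$ or $y/w\le1$. In the second case, $w\le\delta+2\sqrt{yM_1}$ by (\ref{phi20}) and Lemma \ref{L:BR}.B. Hence $\mathcal B(\sigma)\subset\mathcal S$.

The graph of $\mathcal B$ is closed. Indeed, let $\sigma_n\to\sigma$ and $\sigma_n'\to\sigma'$ with $\sigma_n'\in\mathcal B(\sigma_n)$. Each point in the support of $\sigma'$ is a limit of points in the supports of the $\sigma_n'$, and the optimality inequalities pass to the limit by Lemma \ref{L:cont}.

By Glicksberg's theorem \cite{Gli52}, a correspondence from a compact convex subset of a locally convex Hausdorff space into itself, with closed graph and non-empty convex values, has a fixed point. So there is $\sigma\in\mathcal B(\sigma)$, and $\sigma$ is an informed equilibrium for the arrival rate $\lambda_\sigma$.

\textbf{B)} Suppose that $\lambda_\sigma<\lambda$, so that $M=M_1$ in this equilibrium. The function $P(\tau)=\lambda_\sigma\E[W^2(S-\tau)^+]$ decreases continuously from $M$ to $0$. Choose $\tau_1$ with $P(\tau_1)=M/4$. We claim that
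\begin{equation}
\varphi(t)\ge1/2,\qquad1\le t\le8\tau_1 .
\label{claim}
\end{equation}
If $\tau_1\le2$, this follows from (\ref{phi20}). Otherwise, let $\xi=\min(X,\tau_1-1)$. By (\ref{boundsa}), $a\ge M/4$ on $[1,\tau_1]$. Lemma \ref{L:BR}.A then gives $\xi^2\le48Y/M$, and so
$$
W\xi^2\le Y\xi\le7\,Y^{3/2}/\sqrt M .
$$
Multiplying $f^{*n}$ by $s$ gives $n\,(sf)*f^{*(n-1)}$, which implies $\int_0^\tau s\,u(s)\dd s\le U_\infty^2\int_0^\tau sf(s)\dd s$ for all $\tau$. Since $\min(S,8\tau_1)\le1+16\xi$, we deduce from (\ref{phi}) that
\begin{align*}
1-\varphi(8\tau_1)&\le2\int_0^{8\tau_1}sf(s)\dd s=\lambda_\sigma\E\bigl[W\min(S,8\tau_1)^2\bigr]\\
&\le2\beta+512\cdot\frac{7\zeta}{\sqrt M}\le0.05+0.36<\frac12 .
\end{align*}
This proves (\ref{claim}).

A request with $S\le4\tau_1$ has $1+2X\le8\tau_1$. By (\ref{claim}) and Lemma \ref{L:BR}.B, its weight is at most $\delta+2\sqrt{YM}$. A request with $S>4\tau_1$ has $S\le\frac43(S-\tau_1)$. Moreover, $\lambda_\sigma\E(W\sqrt Y)\le\sqrt{M/40}$ by the Cauchy--Schwarz inequality. As $W^2S=W(Y+W)$, we obtain
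\begin{align*}
M&\le\tfrac43P(\tau_1)+\lambda_\sigma\E\bigl[(\delta+2\sqrt{YM})(Y+W)\bigr]\\
&\le\frac M3+\delta+2\zeta\sqrt M+\frac{2M}{\sqrt{40}}
\le\Bigl(\frac13+10^{-8}+2\cdot10^{-4}+0.32\Bigr)M<M .
\end{align*}
This contradiction shows that $\lambda_\sigma=\lambda$, and $\sigma$ is the required equilibrium. $\blacksquare$

\end{document}
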